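# Tree Width and the Optimal Size of Dynamic Programs for Dependency Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor, the size of the smallest dynamic program for a broad family of dependency models. We treat trees scored by grandparent factors, and graphs scored by their arcs and their unattached words. Let $w$ be the largest tree width of a feasible structure, where two words are joined if they are adjacent or share a factor. If the feasible structures are closed under inserting local material, then every subtraction-free inside circuit and every $(\min,+)$ Viterbi circuit for $n$ words has size $\Omega(n^{w+1})$. This bound is unconditional, and it is superpolynomial when $w$ is infinite. If $w$ is finite and feasibility is definable in monadic second-order logic, then a case-factor diagram with auxiliary variables attains $O(n^{w+1})$. For decidable classes with suitable closure properties, infinite width also rules out any polynomial time algorithm for the best tree, or for the partition function over graphs, unless FPT = W[1].

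## 1 Introduction

This paper asks how small a dynamic program for a structured model can be. A structured model assigns energies to an exponentially large feasible set, such as the dependency analyses of a sentence. Inference consists of minimizing or summing over that set.

McAllester, Collins and Pereira [17] proposed case-factor diagrams (CFDs) as a common representation of feasible sets, with inference in time linear in the diagram. They constructed concise diagrams for Markov random fields of bounded tree width and for context free parsing. They did not determine which other feasible sets have concise diagrams, or whether some other dynamic program might be smaller.

These questions are especially pressing in dependency parsing, where algorithms are designed for one restriction on crossing arcs at a time [7, 13, 14, 19]. Exponents are then lowered by hand or by a search over program transformations [22]. Neither method tells us when to stop.

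We answer both questions for two kinds of model. In the first, a structure is a dependency tree, and each word is scored together with its head and grandparent. In the second, a structure is a labeled graph or hypergraph on the words, and both its links and its unattached words are scored. The *width* of a structure is the tree width of the graph joining words that are adjacent or are scored together. A class of structures is *extensible* if it always permits a local insertion. For trees this means a new dependent next to its head. For graphs it means an unattached word, or two neighboring words joined by an arc. Such insertions create no crossings, so the usual restrictions on crossing arcs allow them.

Our main result concerns an extensible class of width $w$ that is definable in monadic second-order logic. Its smallest CFD with auxiliary variables, its smallest subtraction-free inside circuit, and its smallest $(\min,+)$ Viterbi circuit all have size

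$$\Theta(n^{w+1}).$$

The lower bound does not need definability. It allows a different circuit for each $n$, subproblems that are not spans, multiple derivations of one structure, and structures from outside the class. The constants depend on the class and may be very large. Section 6 gives further lower bounds for classes of infinite width, against linear programs and, conditionally, against arbitrary algorithms.

Several lines of earlier work are related. Jerrum and Snir [9] proved exact semiring lower bounds for particular polynomials, including one for context free parsing. Kluk and Nederlof [11] give recent bounds for connectivity problems. The closest result is due to Komarath, Pandey and Rahul [12], who showed that the homomorphism polynomial of a fixed graph of tree width $w$ has monotone complexity $\Theta(n^{w+1})$. We use their idea of reading a tree decomposition from a derivation. In their setting every edge of the graph carries variables. In ours the edges between adjacent words carry none, and without extensibility color-coding [1] can avoid paying for them.

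Tree decompositions have been used to factor a given grammar rule [6] and a given RNA pseudoknot [16]. Madhusudan and Parlato [15] study the tree width of words with added edges. Our upper bound combines the tree automata of Courcelle's theorem [4] with the recursion of Arnborg, Corneil and Proskurowski [3]. Concise circuits are known when all solutions lie inside one graph of small tree width [2]. Here each solution has its own decomposition, and the difficulty is to count it once without raising the exponent. Finally, McDonald and Satta [18] showed that higher-order parsing over all dependency trees is NP-hard. Our conditional results use the grid encoding of cliques, as in Grohe [8], and a cancellation in the spirit of Curticapean, Dell and Marx [5].

## 2 Dependency Structures as Linear Boolean Models

The *words* of a sentence are the positions $[n]=\{1,\dots,n\}$. Fix a finite set of labels, each with a positive arity. A *part* is a label applied to a tuple of distinct words. A *structure* of length $n$ is a set of parts on $[n]$, which we identify with its 0/1 vector. For a class $\mathcal C$ of structures, $\mathcal C_n$ denotes its members of length $n$.

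The linear Boolean model [17] of $\mathcal C_n$ has one variable for each part and has feasible set $\mathcal C_n$. Given a real energy $\Psi(p)$ for each part $p$, we wish to compute

$$Z=\sum_{y\in\mathcal C_n}\prod_{p\in y}e^{-\Psi(p)},\qquad \Psi^*=\min_{y\in\mathcal C_n}\sum_{p\in y}\Psi(p).$$

We call $e^{-\Psi(p)}$ the *weight* of $p$. We consider two kinds of structure.

**Link structures.** One unary label, $\mathsf{null}$, is distinguished. The other parts are *links*, and binary links are *arcs*. A word is *attached* if it occurs in a link. A link structure contains $\mathsf{null}(i)$ exactly when $i$ is unattached. Examples include semantic dependency graphs, partial bracketings and RNA base pairings.

**Trees.** A rooted tree on $[n]$ is encoded by one part for each word $m$. This part is $(m)$ if $m$ is the root, and $(h,m)$ if the head $h$ of $m$ is the root. Otherwise it is $(g,h,m)$, where $g$ is the head of $h$. Throughout, "tree" refers to this encoding.

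**Definition 1** *For a structure $y$ of length $n$, the graph $H(y)$ on $[n]$ joins two words if they are consecutive or occur in a common part. The width of $y$ is the tree width of $H(y)$. The width of a class is the supremum of the widths of its members.*

We use the standard convention that a tree decomposition of width $w$ has bags of at most $w+1$ vertices.

**Definition 2** *A class of trees is extensible if it is closed under inserting a new leaf immediately before or after any word, with that word as its head. A class of link structures is extensible if it is closed under the following two insertions, at any place in the sentence:*

1. *an unattached word;*
2. *two consecutive new words with an arc from the first to the second, bearing a label fixed for the class.*

A class is *definable* if it is defined by a sentence of monadic second-order logic (MSO). The sentence may mention the word order and the labels and arguments of parts. It may quantify over words, parts, and sets of either. Projectivity, acyclicity, bounded gap degree, bounded page number, and avoidance of finitely many patterns are all definable.

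## 3 Case-Factor Diagrams and Dynamic Programs

A CFD [17] is an expression denoting a set of truth assignments, where an assignment is identified with its set of true variables.

- $\mathsf{unit}$ denotes $\{\emptyset\}$, and $\mathsf{empty}$ denotes the empty set.
- $\mathsf{case}(z,D_1,D_2)$ denotes the assignments of $D_1$ with $z$ added, together with the assignments of $D_2$. The variable $z$ may not occur in $D_1$ or $D_2$.
- $\mathsf{factor}(D_1,D_2)$ denotes all unions of an assignment of $D_1$ with one of $D_2$. The two arguments may not share a variable.

The size of a CFD is its number of distinct subexpressions. We allow auxiliary variables, which play the role that phrase variables play in parsing. A CFD *represents* a set $F$ of structures if deleting the auxiliary variables is a bijection from its assignments to $F$. Give these variables energy zero. The algorithms of [17] then compute $Z$, $\Psi^*$ and all marginals with a number of operations linear in the size.

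Our lower bound applies to a more general notion. A *dynamic program* is a circuit whose leaves are parts or constants and whose gates are binary operations $\oplus$ and $\otimes$. Its size is its number of nodes. Each node *generates* a nonempty set of nonnegative integer vectors. A part generates its unit vector, and a constant generates the zero vector. If the inputs of a gate generate $A$ and $B$, then $\oplus$ generates $A\cup B$ and $\otimes$ generates $A+B=\{a+b:a\in A,\ b\in B\}$.

**Definition 3** *A dynamic program covers $\mathcal C_n$ if its output generates every member of $\mathcal C_n$, and generates only structures of length $n$ of the same kind (trees or link structures).*

For nonempty $\mathcal C_n$, each of the following gives a program that generates exactly $\mathcal C_n$, with at most a constant factor increase in size.

- *A CFD representing $\mathcal C_n$.* Use its inside equations, replace auxiliary variables by constants, and remove empty subexpressions.
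- *A $(+,\times)$ circuit with positive constants that computes $Z$ from the weights.* The generated vectors are the exponents of its monomials.
- *A $(\min,+)$ circuit with real constants that computes $\Psi^*$ for every real $\Psi$.* Scaling $\Psi$ to infinity shows that the generated set has the same convex hull as $\mathcal C_n$. The only integer points of that hull are its vertices, which are the members of $\mathcal C_n$.

## 4 CFDs for Classes of Bounded Width

The upper bound applies to arbitrary structures and needs no closure property.

**Theorem 1** *Fix an MSO sentence $\varphi$ and an integer $w\ge1$. The structures of length $n$ that satisfy $\varphi$ and have width at most $w$ are represented by a CFD of size $O(n^{w+1})$, which can be constructed in time polynomial in $n$.*

We first choose a canonical decomposition. For a vertex set $U$ of a graph $H$, let $N(U)$ be its set of neighbors outside $U$. Let $H\langle U\rangle$ be the subgraph induced on $U\cup N(U)$, with $N(U)$ completed to a clique. Call $U$ *good* if it is nonempty and connected and $H\langle U\rangle$ has tree width at most $w$. Contracting a good set $U$ gives a clique on $|N(U)|+1$ vertices, so $|N(U)|\le w$. The following lemma is essentially from [3].

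**Lemma 2** *Every good set $U$ has a vertex $v$ such that all components of $U-\{v\}$ are good.*

**Proof:** Extend $H\langle U\rangle$ to a chordal graph $J$ on the same vertices, with cliques of size at most $w+1$. Take a perfect elimination order of $J$ that ends with the clique $N(U)$, and let $v$ be the last vertex of $U$ in this order. Let $U'$ be a component of $U-\{v\}$. Any two vertices of $N(U')$ are joined by a path whose inner vertices lie in $U'$, and these precede both endpoints. The two vertices are therefore adjacent in $J$. Hence $H\langle U'\rangle$ is a subgraph of $J$. ∎

**Proof of Theorem 1:** An *item* is a pair $(S,U)$, where $S$ is a set of at most $w$ words and $U$ is a nonempty union of maximal intervals of $[n]-S$. A *rule* with conclusion $(S,U)$ consists of:

- a *pivot* $v\in U$, which determines the *bag* $B=S\cup\{v\}$;
- a set of parts, each containing $v$ and using only words of $B$;
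- premises $(S_1,U_1),\dots,(S_d,U_d)$, where each $S_i\subseteq B$ and the $U_i$ partition $U-\{v\}$, listed in order of their leftmost words.

Each $U_i$ is a union of maximal intervals of $[n]-B$, of which there are at most $w+2$. So there are $O(1)$ rules for each bag, and $O(n^{w+1})$ rules in all.

A *derivation* is a tree of rules with conclusion $(\emptyset,[n])$ at its root. Its *yield* is the set of all parts listed in it. Every word is the pivot of exactly one node. At each node, $U$ is the set of pivots in its subtree, and $S$ consists of pivots of proper ancestors.

Call a derivation with yield $y$ *canonical* if the following conditions hold in $H(y)$ at every node. The set $U$ is good and $S=N(U)$. The pivot is the leftmost vertex with the property in Lemma 2. The sets $U_i$ are the components of $U-\{v\}$.

Every $y$ of width at most $w$ has exactly one canonical derivation. Indeed, $[n]$ is good, and Lemma 2 determines the pivots and premises from the top down. The pairs $(N(U),U)$ are items because $H(y)$ joins consecutive words. The words of a part form a clique, so their nodes lie on one branch. The part can be listed at the deepest of these nodes and nowhere else. Structures of greater width have no canonical derivation.

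Next we recognize canonical derivations with a finite automaton. Number the members of each bag from left to right. Label each node by a *letter* recording the size of its bag and, in terms of this numbering, the pivot, the parts, the sets $S_i$, and the pairs of bag members that are consecutive words. The alphabet does not depend on $n$.

Identify each word with the node where it is the pivot. The relation "word $u$ is the $j$th member of the bag at node $v$" is MSO-definable on the tree of letters, by following that member upward. Any consecutive words $u,u'$ share a bag. To see this, name them so that $u'$ is not in the subtree of $u$. The definition of an item then puts $u'$ in the set $S$ at $u$.

Thus the successor relation, the word order and the yield are all MSO-definable on the tree of letters. A set of parts is described by a bounded number of sets of nodes. Goodness is definable too, since tree width at most $w$ is characterized by finitely many excluded minors [20]. By the theorem of Thatcher and Wright [21], some deterministic bottom-up tree automaton accepts the letters of a derivation exactly when the derivation is canonical and its yield satisfies $\varphi$.

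Annotate items with states of this automaton, and retain the annotated rules that agree with its transitions. There are still $O(n^{w+1})$ rules. Annotated derivations with an accepting root correspond bijectively to the required structures.

Finally, introduce an auxiliary variable $z_\rho$ for each annotated rule $\rho$. Let $E_\rho$ be the $\mathsf{factor}$ of the diagrams of its premises and of $\mathsf{case}(p,\mathsf{unit},\mathsf{empty})$ for each of its parts $p$, where an empty product is $\mathsf{unit}$. The diagram of an annotated item with rules $\rho_1,\dots,\rho_s$ is

$$\mathsf{case}(z_{\rho_1},E_{\rho_1},\mathsf{case}(z_{\rho_2},E_{\rho_2},\dots\mathsf{case}(z_{\rho_s},E_{\rho_s},\mathsf{empty})\dots)).$$

The final diagram is formed in the same way from all rules that conclude $(\emptyset,[n])$ in an accepting state.

These expressions are legal CFDs. In the diagram of $(S,U)$, every rule has its pivot in $U$, and every part meets $U$ and lies within $U\cup S$. The sets $U_i$ of a rule are disjoint from one another and from its bag, so factors share no variable. The sets $U$ strictly shrink, so no rule variable occurs below its own case node. The assignments correspond bijectively to accepted derivations, and each rule contributes $O(1)$ nodes. ∎

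## 5 Lower Bounds for Dynamic Programs

**Theorem 3** *Let $\mathcal C$ be an extensible class of trees or of link structures that has a member of width $w$. Every dynamic program covering $\mathcal C_n$ has size $\Omega(n^{w+1})$.*

A product gate divides a structure among its two inputs and its context. We first show that this imposes a fixed coloring on the words. For trees, an *arc* means a word together with its head.

**Lemma 4** *Let $A_1,A_2,A_3$ be nonempty sets of nonnegative integer vectors such that $R=A_1+A_2+A_3$ consists of trees, or consists of link structures. There are a coloring $\chi:[n]\to\{1,2,3\}$ and sets of words $P\subseteq P^*$, with $|P^*|\le2|P|$, such that:*

*(a) for link structures, each word of $P$ is attached in every member of $R$; for trees, it has the same head in every member of $R$, or is always the root;*

*(b) in every member of $R$, an arc with no endpoint in $P$ has endpoints of the same color;*

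*(c) a word outside $P^*$ that occurs in a part of a vector of $A_j$ has color $j$.*

**Proof:** For link structures, let $P=P^*$ be the set of words $i$ such that $\mathsf{null}(i)$ occurs in no vector of any $A_j$. Color these words arbitrarily. For any other word, choose $\chi(i)$ so that $\mathsf{null}(i)$ occurs in a vector of $A_{\chi(i)}$. No vector of another $A_j$ has a part containing $i$, since the two vectors could not occur together in a link structure. This gives (c), and hence (b). Statement (a) is immediate.

For trees, each member of $R$ has exactly one part whose last word is $m$. The three summands vary independently, so this part always comes from the same $A_j$. Set $\chi(m)=j$. Let $P$ contain all words with the property in (a), and obtain $P^*$ by adding their heads.

Suppose that $h$ is the head of $m$ in some member of $R$ and that $\chi(h)\ne\chi(m)$. The part of $m$ names the head of $h$, or says that $h$ is the root. Keep the summand containing that part fixed. Every vector of $A_{\chi(h)}$ must agree with it, so $h\in P$. This proves (b).

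For (c), consider a part $(g,h,m)$ from $A_j$. We have $\chi(m)=j$. If $h\notin P$, the last paragraph gives $\chi(h)=j$. If $g\notin P^*$, then neither $h$ nor $g$ is in $P$, so $\chi(g)=\chi(h)=j$. The shorter parts are handled in the same way. ∎

The proof of the theorem hides a structure of width $w$ among random local insertions. A coloring that changes often is unlikely to survive the insertions. A coloring that changes rarely is unlikely to change where the hidden words lie.

**Proof of Theorem 3:** Fix $y_0\in\mathcal C$ of width $w$ and length $k$. Let $n\ge3k$ and $t=\lfloor n/3k\rfloor$. Divide the first $3kt$ words into $k$ consecutive *windows*, each made of $t$ consecutive *cells* of three words. Fewer than $3k$ words are left over.

*A random structure.* Independently for each $v\in[k]$, choose a uniformly random cell $c_v$ of window $v$, called its *anchor*. Copy $y_0$ onto the middle words of the anchors. Complete it to a structure $y$ as follows.

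For link structures, add an arc from the last word of $c_v$ to the first word of $c_{v+1}$, for each $v<k$. Each cell that is not an anchor receives, independently and uniformly, one of three contents: no arc, an arc on its first two words, or an arc on its last two words. These arcs bear the label of Definition 2. All remaining words are unattached.

For trees, the middle word of $c_v$ is the head of the last word of $c_v$ and, if $v<k$, of the first word of $c_{v+1}$. The first word of $c_1$ depends on the middle of $c_1$, and the leftover words depend on the middle of $c_k$. Each other cell receives, independently and uniformly, one of two contents: a chain descending from left to right, or one descending from right to left. The top of the chain depends on the middle of the nearest anchor to its left, or of $c_1$ if there is none.

In both cases $y\in\mathcal C_n$. For link structures, insert the arcs between anchors first and then everything else. For trees, insert the new dependents of each word of $y_0$ from the farthest to the nearest, and then grow the chains. Moreover, for every edge $uv$ of $H(y_0)$, some part of $y$ meets both $c_u$ and $c_v$.

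*A responsible node.* Take a derivation of $y$ in the program, following one input at each $\oplus$ and both inputs at each $\otimes$. Suppress the $\oplus$ nodes. The result is a binary tree in which each part of $y$ labels exactly one leaf.

Let $T_v$ be the smallest subtree containing all leaves whose parts meet $c_v$. Whenever $uv$ is an edge of $H(y_0)$, the subtrees $T_u$ and $T_v$ intersect. They therefore define a tree decomposition of $H(y_0)$, and some node belongs to at least $w+1$ of them. Call the corresponding node of the program *responsible* for $y$. It suffices to show that each node of the program is responsible with probability $O(t^{-w-1})$, with a constant independent of the program.

A responsible leaf is a part that meets $w+1$ anchors. Arity is bounded, so a fixed part does this with probability $O(t^{-w-1})$.

Now fix a $\otimes$ gate that occurs in some derivation. Let $A_1$ and $A_2$ be generated by its inputs. Let $A_3$ consist of all nonnegative integer vectors $a$ such that the output generates all of $\{a\}+A_1+A_2$. Apply Lemma 4 to these sets.

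If the gate is responsible for $y$, then $y=a_1+a_2+a_3$ with $a_j\in A_j$, where $a_3$ collects the leaves outside the gate's subtree. Thus $y\in R$. By the minimality of the $T_v$, at least $w+1$ anchors are met by parts from two different summands.

*The probability for a gate.* Call a cell *bad* if it meets $P$ or contains two colors, and let $b$ be the number of bad cells. Call a cell *marked* if it is bad or meets $P^*$. Since $|P|\le3b+3k$, at most $4b+3k$ cells are marked. By (c), an anchor met by two summands is marked.

Fix the anchors and consider a bad cell that is not an anchor. At least one of its possible contents is incompatible with $y\in R$:

- If the cell meets $P$ and we have link structures, the empty content violates (a).
- If it meets $P$ and we have trees, the two contents give different heads to each of its three words. So one of them violates (a).
- If it does not meet $P$, two consecutive words in it have different colors. Some content joins them by an arc, violating (b).

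The contents are independent, so given the anchors, $y\in R$ has probability at most $(2/3)^{b-k}$. The gate is therefore responsible with probability at most

$$\binom{k}{w+1}\left(\frac{4b+3k}{t}\right)^{w+1}\left(\frac23\right)^{b-k}.$$

The factor multiplying $t^{-w-1}$ is bounded over all $b\ge0$ by a constant depending only on $k$. Some node is always responsible, so the program has $\Omega(t^{w+1})$ nodes. ∎

Theorems 1 and 3 give the main result.

**Corollary 5** *Let $\mathcal C$ be a nonempty, extensible, definable class of trees or of link structures. If its width is $w<\infty$, then the smallest CFD representing $\mathcal C_n$, the smallest $(+,\times)$ circuit with positive constants for $Z$, and the smallest $(\min,+)$ circuit for $\Psi^*$ all have size $\Theta(n^{w+1})$. If its width is infinite, all three have size $n^{\omega(1)}$.*

In particular, a Viterbi program gains nothing in the exponent from its freedom to derive a structure several times. We can also identify the best coverage available at a given exponent.

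**Corollary 6** *Fix labels that include an arc label, and let $w\ge2$. The class of all link structures of width at most $w$ is extensible and has CFDs of size $O(n^{w+1})$. It contains every extensible class of link structures that is covered by dynamic programs of size $o(n^{w+2})$.*

**Proof:** Each word inserted under Definition 2 is joined only to its neighbors in the sentence, which were adjacent before. This keeps the tree width at most $w$. The remaining claims are Theorems 1 and 3. ∎

**Examples.** A single small structure now certifies a lower bound.

- Noncrossing graphs have outerplanar $H(y)$ and width 2. Their complexity is $\Theta(n^3)$, the exponent obtained in [14] for arc weights.
- An extensible class that admits the arcs $13$, $24$, $14$ on four words has a member with $H(y)=K_4$. It needs size $\Omega(n^4)$.
- The arcs $13,14,15,24,25,35$ satisfy the 1-endpoint-crossing condition of [19] and give $K_5$. So 1-endpoint-crossing graphs, with null weights, need size $\Omega(n^5)$.
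- The projective tree with arcs $1\to4$, $4\to2$, $4\to3$ has $H(y)=K_4$. So the $O(n^4)$ grandparent parser of Koo and Collins [13] is optimal among dynamic programs, even among those that admit further trees.

**The hypotheses.** Theorem 3 fails without the second insertion for link structures, as color-coding [1] shows. Consider all matchings with at most $k$ arcs, a class whose width grows with $k$. A random choice of $O_k(\log n)$ colorings $[n]\to[k]$ contains, for every such matching, a coloring that gives both ends of its $j$th arc color $j$. Choosing at most one arc within each color yields a Viterbi circuit of size $O_k(n^2\log n)$.

The null variables are also needed. Without them the class of all graphs has a program of size $O(n^2)$.

## 6 Lower Bounds for Other Algorithms

Some feasible sets admit efficient inference by linear programming or by determinants. We now give settings in which no such method overcomes infinite width. The *extension complexity* of a polytope is the least number of inequalities in a linear program whose feasible region projects onto it.

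**Theorem 7** *Let $\mathcal C$ be an extensible class of trees of infinite width.*

*(a) The convex hulls of the sets $\mathcal C_n$ do not have polynomially bounded extension complexity.*

*(b) If $\mathcal C$ is decidable, then $\Psi^*$ cannot be computed from integer energies in polynomial time, unless FPT = W[1].*

We use a standard encoding. Suppose a graph has a $g\times g$ grid minor, and let its vertices take values in $D\times D$ for a finite set $D$. Require equal values within each branch set, equal first components along rows, and equal second components along columns. On the diagonal require the two components to agree, and outside the minor fix the values. These constraints involve only single vertices and edges. Their solutions correspond to tuples $(a_1,\dots,a_g)\in D^g$, with branch set $(i,j)$ holding $(a_i,a_j)$.

If $D$ is the vertex set of an input graph, we may also require $(a_i,a_j)$ to be an edge whenever $i\ne j$. A solution then exists exactly when the input has a $g$-clique. By the grid theorem [20], graphs of unbounded tree width have grid minors of every size.

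**Proof:** Take $y_0\in\mathcal C$, of length $k$, such that $H(y_0)$ has a $g\times g$ grid minor. Form a sentence of $k$ windows, where window $v$ consists of the words

$$s_v,\ r_{v,1},\ m_{v,1},\ \dots,\ r_{v,t},\ m_{v,t},\ e_v.$$

For $x\in[t]^k$ define a tree $y(x)$ as follows. Copy $y_0$ onto the words $m_{v,x_v}$. In window $v$, each word after $m_{v,x_v}$ depends on its predecessor, and each word before $r_{v,x_v}$ depends on its successor. The word $r_{v,x_v}$ depends on $m_{v-1,x_{v-1}}$ if $v>1$, and on $m_{1,x_1}$ if $v=1$. Extensibility gives $y(x)\in\mathcal C$.

Call a part *allowed* if it occurs in some $y(x)$. Call a word an *exit* if it has no head within its own window. We claim that a tree made of allowed parts has at least $2k-1$ exits, with equality exactly for the trees $y(x)$.

In such a tree, every word that is not an exit points to a neighbor as its head. Consider a window $v>1$. Because parts name grandparents, a run of words pointing right must end at an exit of type $r$, and a run pointing left must end at an exit of type $m$. The runs starting at $s_v$ and $e_v$ give two exits. Any word strictly between these two exits is a third exit or leads to one. So if there are only two, they are $r_{v,x_v}$ and $m_{v,x_v}$ for some $x_v$. In the first window both runs end at exits of type $m$, and these coincide if there is only one exit. Finally, the allowed part of an exit other than the root says that its head is an exit of type $m$ in the appropriate window. This proves the claim.

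The number of exits is a linear function of the parts. Hence the trees $y(x)$ are the vertices of a face of the convex hull. For each edge $uv$ of $H(y_0)$, the part of one of the exits determines both $x_u$ and $x_v$. We can therefore impose the grid constraints, with $t=|D|^2$, by disallowing further parts. This gives a smaller face.

For (a), take $D=\{0,1\}^s$. On this face, the product of any two of the $gs$ bits of $(a_1,\dots,a_g)$ is a linear function of the parts. The face thus projects onto the correlation polytope on $gs$ bits, which has extension complexity at least $1.5^{gs}$ [10]. Taking faces and projections cannot increase extension complexity. Since $n=k(2\cdot4^s+2)$, we obtain a bound of $\Omega(n^{g/4})$ for infinitely many $n$, and $g$ is arbitrary.

For (b), find $y_0$ from $g$ by enumeration, and use the clique constraints. Give disallowed parts energy $2k$, the remaining parts of exits energy 1, and all other parts energy 0. Then $\Psi^*=2k-1$ exactly when there is a $g$-clique. A polynomial time algorithm would make the clique problem fixed-parameter tractable. ∎

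Statement (b) has no general analogue for link structures, since a minimum energy matching can be found in polynomial time. There is an analogue for the partition function. Call a class of link structures *pattern-closed* if all its links are arcs, and it is closed under deleting arcs and under inserting or deleting unattached words. Such a class need not be extensible. For example, it may consist of the partial word alignments that avoid some given permutations.

**Theorem 8** *Let $\mathcal C$ be a decidable pattern-closed class of infinite width. Then $Z$ cannot be computed exactly from positive rational weights in polynomial time, unless FPT = W[1].*

The proof is in the appendix. Together with Theorem 1, it shows that if FPT ≠ W[1], then a definable pattern-closed class has a polynomial time algorithm for $Z$ exactly when it has finite width. In that case the inside algorithm on a CFD is such an algorithm.

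## 7 Conclusions

For extensible definable classes of grandparent-factored trees or of link structures, the optimal exponent of dynamic programming is the width plus one, and CFDs attain it. Within this family, finding the best exponent is a question about the tree width of individual structures.

Two limits should be stated. The exact lower bound concerns circuits without subtraction or division, and it does not exclude smaller exponents obtained by fast matrix multiplication. It also does not cover spanning trees scored by single arcs alone. Theorem 1 applies to those models, but we do not know their optimal exponents in general.

## Appendix: Proof of Theorem 8

We can no longer insert arcs to stand for the edges between consecutive words. The following lemma shows that the existing arcs suffice.

**Lemma 9** *Let $\mathcal C$ be pattern-closed of infinite width, and let $Q_0$ be a simple planar graph with all degrees 2 or 3. There is a member of $\mathcal C$ whose attached words lie in disjoint intervals such that the graph with these intervals as vertices, and one edge for each arc, is a subdivision of $Q_0$.*

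**Proof:** Replace each edge $uv$ of $Q_0$ by an edge $ua$, a new four-cycle with opposite vertices $a$ and $b$, and an edge $bv$. The resulting graph is planar and has maximum degree 3. By the grid theorem, some $H(y)$ with $y\in\mathcal C$ contains a subdivision of it.

The edges between consecutive words contain no cycle. So one of the two routes around each subdivided four-cycle uses an edge between nonconsecutive words. Keep that route and discard the other. We obtain a subdivision of $Q_0$ in which every subdivided edge uses such an edge.

Contract the edges of this subdivision that join consecutive words. The contracted sets are intervals, and the result is still a subdivision of $Q_0$. Each remaining edge comes from an arc of $y$. Keep one arc for each, and delete all other arcs. ∎

**Proof of Theorem 8:** Given $g$, apply Lemma 9 to a wall $Q_0$ with a $g\times g$ grid minor. The resulting structure can be found by enumeration. Let $Q$ be the subdivision, and let $k_v\le3$ be the number of attached words in interval $v$. Given 0/1 tables $M_e$ on $[t]\times[t]$, we will use an algorithm for $Z$ to compute

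$$X=\sum_{x\in[t]^{V(Q)}}\ \prod_{e=uv\in E(Q)}M_e(x_u,x_v).$$

By the encoding of Section 6, this decides whether a graph has a $g$-clique.

Form a sentence with one window for each interval, in the same order. Each window has $t$ cells of three words. For each $v$, let $f_v$ be an ordering of $(2,-1,-1)$, to be chosen below.

For an edge $e=uv$, consider the arc with the label and direction of $e$ that joins word $i$ of cell $a$ in window $u$ to word $j$ of cell $b$ in window $v$. Give it weight

$$\lambda_e\,M_e(a,b)\,f_u(i)\,f_v(j).$$

Give all other arcs weight zero, and give the null parts of window $v$ weight $1/\mu_v$. Then $Z\prod_v\mu_v^{3t}$ is a polynomial in the $\lambda_e$ and $\mu_v$. Let $Y$ be its coefficient of $\prod_e\lambda_e\prod_v\mu_v^{k_v}$. This coefficient sums over the members of $\mathcal C$ that have one arc for each edge of $Q$ and have $k_v$ attached words in window $v$.

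Fix the cell of every arc end. Each window has two or three ends, so if they are not all in one cell, some end is alone in its cell. Moving that end within its cell changes neither membership in $\mathcal C$ nor the number of attached words. The three resulting terms cancel, since $2-1-1=0$. Hence

$$Y=\kappa X,$$

where $\kappa$ is the value of $Y$ when $t=1$ and all tables equal 1.

We show that $\kappa\ne0$ for some choice of the $f_v$. An *arrangement* specifies, for every $v$, how the ends in window $v$ are grouped into $k_v$ words and how these words are ordered. Membership in $\mathcal C$ depends only on the arrangement, and the structure of Lemma 9 gives at least one feasible arrangement. Every arrangement has $\prod_v\binom{3}{k_v}$ placements in the cells.

Choose the orderings $f_v$ independently and uniformly. For any placement, the expected product of the values of $f_v$ at the ends in window $v$ is $2$, $-1$ or $2$, according as $k_v$ is 1, 2 or 3. So all feasible arrangements make the same nonzero contribution to the expectation of $\kappa$. Some choice therefore has $\kappa\ne0$, and we can find it in time depending only on $g$.

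It remains to obtain $Y$ from evaluations at positive weights. Adding a common number to all weights makes $Z$ a polynomial of degree $O(n^2)$ in that number. Interpolation from large values thus evaluates $Z$ at arbitrary rational weights. Next, multiply all the $\lambda_e$ and $\mu_v$ by a common indeterminate and interpolate again. This evaluates the homogeneous component containing our monomial. The degree and the number of variables of that component depend only on $g$, so a number of further evaluations depending only on $g$ determines $Y$.

The total time is a computable function of $g$ times a fixed polynomial in $t$. The clique problem is then fixed-parameter tractable, so FPT = W[1]. ∎
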